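# On Reversing Polynomial Recursive Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A P-finite automaton is a weighted automaton whose weights are polynomials in the current position. We ask when the function it computes can also be computed by a P-finite automaton reading from right to left. We show that this happens exactly when the function is a finite sum of products $h(|w|)g(w)$, where $h$ is a P-finite sequence and $g$ is computed by an ordinary weighted automaton. We also show that this property is decidable. When it holds, a right-to-left automaton can be built in time polynomial in the input and in the dimension of the smallest such automaton, which may be exponential. As a corollary, it is decidable whether a P-finite automaton is equivalent to an ordinary weighted automaton.

## 1 Introduction

A basic property of finite automata is that the direction of reading does not affect what they can compute. The same holds for weighted automata over $\mathbb Q$, where it suffices to transpose the transition matrices.

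Buna-Marginean, Cheval, Shirmohammadi and Worrell [5] extended weighted automata by letting weights depend polynomially on the position of the letter being read. The resulting *P-finite automata* model tail-recursive programs with a step counter, and they retain polynomial-time equivalence testing and exact learning. The counter breaks the symmetry between left and right, since a program that reads backwards does not know its distance from the beginning of the word. This raises the question of which P-finite functions can be computed in both directions. We call such functions *two-sided*.

There is an evident sufficient condition. A program may run a weighted automaton that ignores the counter alongside a recurrence that ignores the letters, and combine the results bilinearly at the end. We call the functions obtained in this way *separable*.

**Contributions of this paper.**

- We prove that every two-sided function is separable (Theorem 4.5). This remains true if the right-to-left automaton may use arbitrary functions of the position as weights.
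- We give a procedure that reverses a two-sided automaton in time polynomial in its size and in the least dimension of a reversal (Theorem 4.9). That dimension can be exponential, even for inputs with two states (Corollary 5.8).
- We show that two-sidedness is decidable (Theorem 5.5). We deduce that one can decide whether the counter can be eliminated altogether (Corollary 5.7). We do not give a complexity bound for these two decision procedures.

**Related Work.** To our knowledge, neither reversal nor counter elimination has been studied for P-finite automata. From [5] we use the bound on generators of the backward module. Over one letter reversal is trivial, and counter elimination asks whether a P-finite sequence is C-finite, which can be decided using Petkovšek's algorithm [14]. We rely on its counterparts for systems [1, 2]. Our characterisation is in the spirit of the theorems of Cobham [6] and of Schäfke and Singer [16], in which two independent descriptions force an object to be of a simple kind.

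Several steps adapt known ideas. Lemma 4.2 is the periodicity argument of Morse and Hedlund [12], whose application to algebras of linear growth goes back to Bergman; see [11, 3, 15]. A related passage from bounded dimension to constant matrices occurs, under further hypotheses, for quantum spin chains [13]. Proposition 5.1 uses the classical exterior-power method for difference systems; see [2, 7]. Lemma 5.3 is a semilinear form of a theorem of Jacob [9], proved by an exterior-algebra argument like that of [8].

## 2 Overview

### Two Programs

Consider the following programs over the alphabet $\{a,b\}$.

```
def prog1(y1, y2, x) =
  match read() with
  | None   -> return y2
  | Some a -> prog1(x*y1, x*y2, x+1)
  | Some b -> prog1(x*y1, x*y2 + x*x*y1, x+1)

def prog2(y, x) =
  match read() with
  | None   -> return y
  | Some a -> prog2(y, x+1)
  | Some b -> prog2(x*y, x+1)
```

The call `prog1(1,0,1)` computes $f_1(w)=|w|!\,s(w)$, where $s(w)$ is the sum of the positions carrying $b$. An ordinary weighted automaton computes $s$, since $s(w)$ counts the pairs $i\le j$ with $w_j=b$. Thus $f_1$ is separable, although the update for $b$ mixes the counter with the input.

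The call `prog2(1,1)` computes the product $f_2(w)$ of the positions carrying $b$. This function is not two-sided, as we now explain.

### Separating the Counter

The *infix rank* $\rho_f(k)$ is the rank of the matrix with rows $w\in\Sigma^k$, columns $(u,v)\in\Sigma^*\times\Sigma^*$, and entries $f(uwv)$. A left-to-right automaton limits the influence of $v$, and a right-to-left automaton limits that of $u$. We show that together they bound $\rho_f$. On the other hand,
$$f_2(a^j\cdot b^ia^{k-i})=(j+1)\cdots(j+i)$$
has degree $i$ in $j$, so $\rho_{f_2}(k)\ge k+1$.

When the infix rank is bounded, every word can be rewritten as a linear combination of words $up^iy$ of the same length, with $u,p,y$ short. The rewriting can be done letter by letter without knowing $i$, and hence by a weighted automaton. The counter is needed only for the sequences $i\mapsto f(up^iy)$.

### Decision Procedure

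This construction halts only on two-sided inputs. To recognise the other inputs, we view the transitions as semilinear maps over $\mathbb Q(x)$. We factor out the vectors that long prefixes cannot observe, and pass to subspaces on which suitable words act invertibly. Two-sidedness then becomes finite-dimensionality, over $\mathbb Q$, of an algebra of matrices over $\mathbb Q(x)$. We decide this using hypergeometric solutions of difference systems and a test on traces.

## 3 Background on Automata and Difference Systems

A *P-finite automaton* $\mathcal A=(\alpha,\mu,\beta)$ of dimension $n$ over a finite alphabet $\Sigma$ consists of $\alpha\in\mathbb Q^{1\times n}$, matrices $\mu(\sigma,x)\in\mathbb Q[x]^{n\times n}$ for $\sigma\in\Sigma$, and $\beta\in\mathbb Q[x]^{n}$. Polynomials are encoded as lists of coefficients, written in binary. For $w=\sigma_1\cdots\sigma_k$ put
$$\mu(w,x)=\mu(\sigma_1,x)\cdots\mu(\sigma_k,x+k-1),\qquad \alpha_w=\alpha\mu(w,1),\qquad B(w)=\mu(w,x)\beta(x+k).$$
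The automaton computes $f(w)=\alpha_w\beta(|w|+1)$, so that
$$f(uv)=\alpha_u\,B(v)(|u|+1).\tag{1}$$

A function is *P-finite* if such an automaton computes it, and *rational* if all entries can be chosen constant. A function is rational if and only if its Hankel matrix $(f(uv))_{u,v}$ has finite rank [4]. A *P-finite sequence* is a P-finite function over one letter. A *time-varying automaton* is defined like a P-finite one, except that $\mu(\sigma,k)$ and $\beta(k)$ are arbitrary rational-valued functions of $k$.

Write $w^R$ for the mirror image of $w$, and put $f^R(w)=f(w^R)$. Then $f$ is *two-sided* if $f$ and $f^R$ are P-finite. It is *separable* if
$$f(w)=\sum_{i=1}^t h_i(|w|)\,g_i(w)$$
for P-finite sequences $h_i$ and rational $g_i$.

Direct sums and Kronecker products give automata for sums and pointwise products. A unary automaton for $h$ yields one for $w\mapsto h(|w|)$ by using the same matrix for every letter. Since rational functions on words are closed under reversal, separable functions are two-sided. Note also that the matrix $\sum_\sigma\mu(\sigma,x)$ gives a unary automaton for $k\mapsto\sum_{|w|=k}f(w)$.

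**Proposition 3.1** ([5, Section 5.1]). *Let $\mathcal A$ have dimension $n$ and entries of degree at most $d$, and put $\kappa(n,d)=n(n+1)(d+1)$. One can compute in polynomial time a set $W$ of at most $\kappa(n,d)$ words, each of length at most $\kappa(n,d)$, such that every $B(v)$ is a $\mathbb Q[x]$-linear combination of the $B(v')$ with $v'\in W$. In particular, $f=0$ if $f$ vanishes on all words of length at most $\kappa(n,d)$.*

Let $\mathbb F=\mathbb Q(x)$. An additive map $\theta$ between $\mathbb F$-spaces is *semilinear of degree $k$* if $\theta(c\xi)=c(x+k)\theta(\xi)$ for all $c\in\mathbb F$. Since the shift is an automorphism of $\mathbb F$, kernels and images are computable subspaces and the rank–nullity formula holds. Consequently a semilinear endomorphism $\theta$ of an $m$-dimensional space has a Fitting decomposition $\ker\theta^m\oplus\operatorname{im}\theta^m$, and is bijective on the second summand.

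**Theorem 3.2.** *Let $\Phi(\xi)=M(x)\xi(x+1)$ with $M\in GL_m(\overline{\mathbb Q}(x))$.*

1. ([2, Section 3]) *One can compute finitely many nonzero $r_i\in\overline{\mathbb Q}(x)$, and finite $\overline{\mathbb Q}$-bases of the spaces $H_i=\{\xi\in\overline{\mathbb Q}[x]^m:\Phi\xi=r_i\xi\}$, such that every $\Phi$-invariant line in $\overline{\mathbb Q}(x)^m$ is spanned by an element of some $H_i$.*
2. ([1]) *For nonzero $\lambda\in\overline{\mathbb Q}$, one can compute a finite $\overline{\mathbb Q}$-basis of $\{\xi\in\overline{\mathbb Q}(x)^m:\Phi\xi=\lambda\xi\}$.*

Call $\xi$ *$\Phi$-finite* if $\xi,\Phi\xi,\Phi^2\xi,\dots$ span a finite-dimensional space over $\mathbb Q$. The following consequences of Theorem 3.2 are proved in Appendix A.

**Proposition 3.3.** *Let $\Phi$ be a bijective semilinear map of degree 1 on $\mathbb F^m$.*

1. *One can compute $\delta$ such that every $\Phi$-invariant subspace has a basis of polynomial vectors of degree at most $\delta$.*
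2. *One can decide whether a given vector is $\Phi$-finite.*

Finally, we need Kaplansky's solution of the Kurosh problem for algebras with a polynomial identity.

**Theorem 3.4** ([10]). *A finitely generated algebra over a field is finite-dimensional if it satisfies a polynomial identity and all its elements are algebraic.*

## 4 Two-Sided Functions

Fix a P-finite automaton $\mathcal A$ of dimension $n$, with entries of degree at most $d$, computing $f$. The case $f=0$ is trivial and can be detected by Proposition 3.1, so we assume $f\ne0$ in this section.

### 4.1 Infix Rank

**Proposition 4.1.** *If $f^R$ is computed by a time-varying automaton of dimension $m$, then $\rho_f(k)\le m\,\kappa(n,d)$ for all $k$.*

*Proof.* Fix $k$, and define $\varphi_{u,v}:\Sigma^k\to\mathbb Q$ by $\varphi_{u,v}(w)=f(uwv)$. These functions span a space of dimension $\rho_f(k)$. Write $B(v)=\sum_{v'\in W}c_{v'}(x)B(v')$ as in Proposition 3.1. By (1),
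$$\varphi_{u,v}=\sum_{v'\in W}c_{v'}(|u|+k+1)\,\varphi_{u,v'}.\tag{2}$$
Now fix $v'\in W$. Cut the run of the time-varying automaton on $v'^Rw^Ru^R$ after $|v'|+k$ letters. This writes $\varphi_{u,v'}(w)$ as the product of a row vector of length $m$ depending only on $w$ and a column vector depending only on $u$. So, as $u$ varies, the functions $\varphi_{u,v'}$ span a space of dimension at most $m$. ∎

Extend $f$ linearly to $\mathbb Q$-linear combinations of words. For combinations $z,z'$ of words of one length $k$, write $z\equiv z'$ if $f(uzv)=f(uz'v)$ for all words $u,v$. This congruence is preserved by multiplication by words on either side, and its quotient space in length $k$ has dimension $\rho_f(k)$.

Order $\Sigma$. A word is *normal* if it is not congruent to a linear combination, possibly empty, of lexicographically smaller words of the same length. The set $\mathcal N_k$ of normal words of length $k$ is a basis of the quotient, so $|\mathcal N_k|=\rho_f(k)$. Factors of normal words are normal. The empty word $\varepsilon$ is normal because $f\ne0$.

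### 4.2 Separation

In the next three statements we assume that $\rho_f(k)\le C$ for all $k$, where $C$ is a positive integer, and we put
$$e=C^2,\qquad L=C^3+2C.$$

**Lemma 4.2.** *Every $z\in\mathcal N_L$ has the form $uq^iv$ with $1\le|q|\le C$ and $i\ge e$.*

*Proof.* The $C+1$ factors of $z$ of length $L-C$, at offsets $0,\dots,C$, are normal. Hence two of them coincide, say at offsets $j<j'$. Deleting the first $j$ and the last $C-j'$ letters of $z$ leaves a word of period $j'-j$ and length at least $L-C\ge C^3$. This word begins with the $e$-th power of its prefix of length $j'-j$. ∎

The next lemma shows that a high power of a short word can absorb part of whatever follows it.

**Lemma 4.3.** *Let $1\le|p|\le C$ and $z\in\mathcal N_L$. There are rationals $c_y$ such that*
$$p^ez\equiv\sum_{y\in\mathcal N_{L-|p|}}c_y\,p^{e+1}y.\tag{3}$$

*Proof.* Write $z=uq^iv$ as in Lemma 4.2. The words $\bar p=p^{|q|}$ and $\bar q=q^{|p|}$ have equal length. So the $C+1$ words $\bar p^{\,j}u\bar q^{\,C-j}$, for $0\le j\le C$, have equal length and are linearly dependent modulo $\equiv$. Taking the least index $j$ that occurs in a dependence gives
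$$\bar p^{\,j}u\bar q^{\,C-j}\equiv\sum_{l>j}c'_l\,\bar p^{\,l}u\bar q^{\,C-l}.$$
We have $j|q|\le e$ and $(C-j)|p|\le i$. Multiply on the left by $p^{e-j|q|}$ and on the right by $q^{i-(C-j)|p|}v$. The left side becomes $p^ez$, and every word on the right side begins with $p^{e+1}$. Expanding the remaining suffixes in normal words gives (3). ∎

**Proposition 4.4.** *There is a decomposition $f(w)=\sum_{s\in S}h_s(|w|)g_s(w)$ with $|S|=O(C^5)$. Each $g_s$ has a weighted automaton of dimension $|S|$, and each $h_s$ has a unary P-finite automaton of dimension $O(nC^3)$.*

*Proof.* For each $z\in\mathcal N_L$, use Lemma 4.2 to fix a factorisation
$$z=u_zp_z^{\,e}t_z,\qquad 1\le|p_z|\le C.\tag{4}$$
The suffix $t_z$ is normal and shorter than $L$.

Let $S$ consist of the pairs $(z,y)$ with $z\in\mathcal N_L\cup\{\bot\}$ and $y$ normal of length less than $L$. Thus $|S|\le(C+1)CL$. Associate with these states the languages
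$$K_{(\bot,y)}=\{y\},\qquad K_{(z,y)}=\{u_zp_z^{\,i}y:i\ge e\}.$$
Each $K_s$ has at most one word of length $k$. We denote it by $s[k]$ when it exists.

We define constant matrices $\nu(\sigma)\in\mathbb Q^{S\times S}$. Given $s=(z,y)$ and $\sigma$, expand $y\sigma\equiv\sum_{y'}c_{y'}y'$ in normal words.

- If $|y\sigma|<L$, there is a transition to $(z,y')$ of weight $c_{y'}$.
- If $|y\sigma|=L$ and $z=\bot$, there is a transition to $(y',t_{y'})$ of weight $c_{y'}$.
- If $|y\sigma|=L$ and $z\neq\bot$, apply (3) to each $p_z^{\,e}y'$ to obtain $p_z^{\,e}y\sigma\equiv\sum_{y''}c'_{y''}p_z^{\,e+1}y''$. There is a transition to $(z,y'')$ of weight $c'_{y''}$.

In each case, whenever $s[k]$ exists, so does $s'[k+1]$ for every successor $s'$, and
$$s[k]\,\sigma\equiv\sum_{s'}\nu(\sigma)_{s,s'}\;s'[k+1].$$
In the third case, with $s[k]=u_zp_z^{\,i}y$, this follows on multiplying on the left by $u_zp_z^{\,i-e}$.

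Let $g_s(w)$ be the entry of $\nu(w)$ in row $(\bot,\varepsilon)$ and column $s$. By induction on $|w|$,
$$w\equiv\sum_s g_s(w)\,s[|w|],$$
where $g_s(w)=0$ if $s[|w|]$ does not exist. Applying $f$ gives the decomposition, with
$$h_s(k)=\sum_{w\in K_s\cap\Sigma^k}f(w).$$

The characteristic function of $K_s$ is computed by an automaton with $O(L)$ states, consisting of a path with at most one cycle attached. Taking its product with $\mathcal A$ and summing the transition matrices gives a unary automaton for $h_s$. ∎

**Theorem 4.5.** *For a P-finite function $f$ the following are equivalent:*

1. *$f^R$ is P-finite;*
2. *$f^R$ is computed by a time-varying automaton;*
3. *$\rho_f$ is bounded;*
4. *$f$ is separable.*

*Proof.* The first statement trivially implies the second. Proposition 4.1 leads from the second to the third, and Proposition 4.4 from the third to the fourth. Separable functions are two-sided by Section 3. ∎

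**Corollary 4.6.** *A P-finite function is separable if it is invariant under reversal or under cyclic shifts. In particular, this holds if it does not depend on the order of the letters.*

*Proof.* The first case is immediate. In the second, $f(uwv)=f(wvu)=\alpha_wB(vu)(|w|+1)$, so $\rho_f\le n$. ∎

**Remark 4.7.** One cannot allow arbitrary weights in both directions. Let $f$ be the characteristic function of the palindromic prefixes of the Fibonacci word, of which there are infinitely many. Then $f=f^R$ has a time-varying automaton of dimension 1. The nonzero functions $\varphi_{u,v}$ are exactly the indicators of the $k+1$ factors of length $k$, so $\rho_f(k)=k+1$. But any function $w\mapsto\alpha\nu(w)h(|w|)$, with constant $t\times t$ matrices $\nu(\sigma)$, has infix rank at most $t^2$, whatever the vector sequence $h$.

### 4.3 Computing the Reversal

**Lemma 4.8.** *Given $\mathcal A$, and $k$ in unary, one can compute in polynomial time sets of words $W',W$ with the following property. A combination $z$ of words of one length, at most $k$, satisfies $z\equiv0$ if and only if $f(uzv)=0$ for all $(u,v)\in W'\times W$.*

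*Proof.* By (2), we may restrict $v$ to the set $W$ of Proposition 3.1. For $z=\sum c_ww$ and $v\in W$, the function $u\mapsto f(uzv)$ is computed by $(\alpha,\mu,\sum c_wB(wv))$. The entries of this automaton have degree at most $d'=d(k+\kappa(n,d)+1)$. So it suffices to test $|u|\le\kappa(n,d')$.

For each $j\le\kappa(n,d')$, choose at most $n$ words $u$ of length $j$ whose vectors $\alpha_u$ span the vectors of all words of that length. They can be found among the one-letter extensions of the words chosen for $j-1$. Let $W'$ consist of all the chosen words. ∎

```
def reverse(A) =
  for C = 1, 2, ... do
    e := C^2;  L := C^3 + 2C
    compute N_0, ..., N_L, failing if one has more than C words
    find a factorisation (4) of each z in N_L
    solve (3) for each z in N_L and each period p found above
    if no step failed then
      build the automata for g_s and h_s
      return an automaton for  w -> sum_s h_s(|w|) * g_s(w^R)
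```

**Theorem 4.9.** *If $f$ is two-sided, `reverse` returns a P-finite automaton for $f^R$. Its running time is polynomial in the size of $\mathcal A$ and in the least dimension $m$ of such an automaton.*

*Proof.* The identity in Proposition 4.4 uses only the expansions in normal words, the factorisations (4) and the congruences (3). Hence any successful round gives a correct output. By Proposition 4.1 and Lemmas 4.2 and 4.3, some round with $C\le m\,\kappa(n,d)$ succeeds.

In each round, all congruences involve words of length at most $2L$. Lemma 4.8 turns them into linear systems of polynomial size, whose entries are values of $f$ on words of polynomial length. The set $\mathcal N_{k+1}$ is found by scanning $\mathcal N_k\Sigma$ in lexicographic order and keeping each word that is independent of those already kept. The factorisations are found by exhaustive search. The final automaton has polynomial size by Proposition 4.4. ∎

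## 5 Deciding Two-Sidedness

By Theorem 4.5, we must decide whether $\rho_f$ is bounded.

### 5.1 Unobservable Vectors

For a word $w$, let $\theta_w(\xi)=\mu(w,x)\xi(x+|w|)$. This is a semilinear map of degree $|w|$ on $\mathbb F^n$, with $\theta_{uv}=\theta_u\theta_v$ and $\theta_uB(v)=B(uv)$. Let $Y$ be the $\mathbb F$-span of all $B(v)$, and let
$$Z=\{\xi\in\mathbb F^n:\ \alpha_u\,\xi(|u|+1)=0\text{ for all sufficiently long }u\}.$$
Both are subspaces invariant under every $\theta_w$. So the maps $\theta_w$ act on
$$V=Y/(Y\cap Z).$$

**Proposition 5.1.** *The space $V$ and the action of each $\theta_\sigma$ on it are computable.*

*Proof.* Proposition 3.1 gives $Y$, so it suffices to compute $Z$. For $X\in\mathbb F^{n\times n}$ put
$$\Theta X=\sum_\sigma\mu(\sigma,x)X(x+1)\mu(\sigma,x)^\top,\qquad \langle X\rangle_k=\sum_{|u|=k}\alpha_uX(k+1)\alpha_u^\top .$$
Away from poles we have $\langle\Theta X\rangle_k=\langle X\rangle_{k+1}$. Let $Z'$ be the $\Theta$-invariant subspace of those $X$ for which $\langle X\rangle$ is eventually zero.

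We have $\xi\in Z$ if and only if $\xi\mathbf e_j^\top\in Z'$ for every standard basis vector $\mathbf e_j$. One direction is clear. For the other, the condition implies $\xi\xi^\top\in Z'$, and $\langle\xi\xi^\top\rangle_k$ is the sum of the squares of the rationals $\alpha_u\xi(k+1)$. It therefore suffices to compute $Z'$.

The space $Z'$ contains $\ker\Theta^{n^2}$. By the Fitting decomposition, it remains to find $Z'\cap I$, where $I=\operatorname{im}\Theta^{n^2}$. Choose a basis of $I$ consisting of polynomial matrices, and apply Proposition 3.3(1) in these coordinates. This gives a finite-dimensional $\mathbb Q$-space $\mathcal X\subseteq I$ of polynomial matrices such that $Z'\cap\mathcal X$ spans $Z'\cap I$ over $\mathbb F$.

Let $X_1,\dots,X_t$ be a basis of $\mathcal X$. Compute an $\mathbb F$-linear dependence among the tuples $(\Theta^jX_1,\dots,\Theta^jX_t)$, $j\ge0$, and clear denominators. We obtain polynomials $c_j$, with $c_ac_b\ne0$, such that
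$$\sum_{j=a}^bc_j(k+1)\langle X\rangle_{k+j}=0\qquad(X\in\mathcal X,\ k\ge0).$$
Take $k_1\ge0$ larger than every integer root of $c_ac_b$. For $k\ge k_1$ the recurrence can be run in both directions. So $\langle X\rangle$ is eventually zero exactly when it vanishes at $k_1+a,\dots,k_1+b$. These are finitely many linear conditions on $X\in\mathcal X$. ∎

Let $\rho_V(k)$ be the dimension over $\mathbb Q$ of the span of the maps $\theta_w:V\to V$ with $|w|=k$.

**Proposition 5.2.** *The function $\rho_f$ is bounded if and only if $\rho_V$ is bounded.*

*Proof.* Let $z$ be a combination of words of length $k$, and define $\theta_z$ by linearity. By (1),
$$f(uzv)=\alpha_u\,(\theta_zB(v))(|u|+1).$$
If $z\equiv0$, then $\theta_zB(v)\in Z$ for all $v$, so $\theta_z$ vanishes on $V$. Hence $\rho_V(k)\le\rho_f(k)$.

The $\mathbb Q[x]$-module $Z\cap\mathbb Q[x]^n$ is finitely generated. So there is a single $k_0$ such that $\alpha_u\xi(|u|+1)=0$ for all its elements $\xi$ and all $|u|\ge k_0$. If $\theta_z$ vanishes on $V$, then every $\theta_zB(v)$ lies in this module, and thus $uz\equiv0$ for all $u\in\Sigma^{k_0}$. Hence $\rho_f(k_0+k)\le|\Sigma|^{k_0}\rho_V(k)$. ∎

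### 5.2 Reduction to an Invertible Map

From now on, $\theta_w$ denotes the map on $V$. Call a nonempty word $p$ *stable* if $\ker\theta_p\cap\operatorname{im}\theta_p=0$. In this case $\theta_p$ restricts to a bijection of $V_p=\operatorname{im}\theta_p$.

**Lemma 5.3.** *One can compute $\ell$ such that every word of length $\ell$ has a stable factor.*

*Proof.* The property is decidable for each $\ell$, so it suffices to prove existence. If there is no such $\ell$, König's lemma gives an infinite word without stable factors. By Ramsey's theorem, this word has consecutive nonempty factors $w_1,w_2,\dots$ such that all $\theta_{w_i\cdots w_j}$ with $i\le j$ have the same rank $r$.

Let $I_i$ and $K_i$ be the image and kernel of $\theta_{w_i}$. By equality of ranks, $\theta_{w_i\cdots w_j}$ has image $I_i$ and kernel $K_j$, and $K_j\cap I_{j+1}=0$. Since no factor is stable, $K_j\cap I_i\neq0$ for $i\le j$.

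Let $\iota_i$ and $\eta_j$ be the exterior products of bases of $I_i$ and $K_j$. Then $\eta_j\wedge\iota_i=0$ for $i\le j$, whereas $\eta_j\wedge\iota_{j+1}\ne0$. So no $\iota_{j+1}$ lies in the span of its predecessors. This is impossible in the finite-dimensional space $\bigwedge^rV$. ∎

Let $P$ be the set of stable words of length at most $\ell$. For $p\in P$ and each suffix $s\neq p$ of $p$, including $\varepsilon$, put $U_{p,s}=\theta_s(V_p)$. If $\sigma s$ is a suffix of $p$, then $\theta_\sigma$ maps $U_{p,s}$ bijectively onto $U_{p,\sigma s}$, where $U_{p,p}$ is read as $U_{p,\varepsilon}$. These maps combine to a bijective semilinear map $\pi$ of degree 1 on the external direct sum
$$U=\bigoplus_{p,s}U_{p,s}.$$

For $p,q\in P$ and $|y|<\ell$, let $\gamma_{p,y,q}:U\to U$ act as $\theta_{py}$ from $U_{q,\varepsilon}$ to $U_{p,\varepsilon}$, and as zero on the other summands. We regard it as semilinear of degree $|py|$.

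Let $G$ be the finite set of $\mathbb F$-linear maps $\gamma_{p,y,q}\,\pi^{-|py|}$. The map
$$\Phi(h)=\pi h\pi^{-1}$$
is a ring automorphism of $\operatorname{End}_{\mathbb F}(U)$ and is semilinear of degree 1. Let $E$ be the smallest unital $\mathbb Q$-subalgebra of $\operatorname{End}_{\mathbb F}(U)$ that contains $G$ and is closed under $\Phi$.

**Proposition 5.4.** *The function $\rho_V$ is bounded if and only if $E$ is finite-dimensional over $\mathbb Q$.*

*Proof.* Let $D_k$ be the $\mathbb Q$-span of all products of total degree $k$ of the maps $\pi$ and $\gamma_{p,y,q}$. We show that both conditions are equivalent to boundedness of $\dim D_k$.

Each block of such a product, between two summands of $U$, is zero or the restriction of some $\theta_w$ with $|w|=k$. If there are $J$ summands, it follows that $\dim D_k\le J^2\rho_V(k)$.

Conversely, by Lemma 5.3 every word $w$ of length $k\ge\ell$ factors as $y_0p_1y_1\cdots p_ty_t$, with $t\ge1$, $p_i\in P$ and $|y_i|<\ell$. Identifying $V_p$ with $U_{p,\varepsilon}$, we have
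$$\theta_w=\theta_{y_0}\circ\big(\gamma_{p_1,y_1,p_2}\cdots\gamma_{p_{t-1},y_{t-1},p_t}\big)\circ\theta_{p_ty_t}.$$
For fixed $k$ and fixed $(y_0,p_1,p_t,y_t)$, these maps lie in a $\mathbb Q$-linear image of one space $D_j$. There are finitely many such quadruples. So $\rho_V$ is bounded if $\dim D_k$ is.

Now put $E_k=D_k\pi^{-k}$, which has the same dimension as $D_k$. For $g\in D_k$ and $g'\in D_l$,
$$gg'\pi^{-k-l}=(g\pi^{-k})\,\Phi^k(g'\pi^{-l}).\tag{5}$$
By induction on the number of factors, $E_k\subseteq E$. Thus $\dim D_k$ is bounded if $E$ is finite-dimensional.

Finally, suppose that $\dim D_k$ is bounded. Both $D_k\pi$ and $\pi D_k$ lie in $D_{k+1}$, so both $E_k$ and $\Phi(E_k)$ lie in $E_{k+1}$. The chain $(E_k)$ therefore stabilises at a finite-dimensional space $E'$ with $\Phi(E')\subseteq E'$. As $\Phi$ is injective, $\Phi(E')=E'$. For large $k$, equation (5) gives
$$E'E'=E_k\,\Phi^k(E_k)\subseteq E_{2k}=E'.$$
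Since $E'$ contains $1$ and $G$, it equals $E$. ∎

### 5.3 The Decision Procedure

```
def is_two_sided(A) =
  compute V, then U, Phi and G
  if some element of G is not Phi-finite then return false
  T := a Q-basis of the span of the Phi-orbits of G
  for j = 1, 2, ... do
    if a product of j elements of T has trace outside Q then
      return false
    if all products of j elements of T lie in the Q-span
       of the shorter products then
      return true
```

**Theorem 5.5.** *It is decidable whether a P-finite automaton computes a two-sided function.*

*Proof.* Each step of `is_two_sided` is effective, by Propositions 5.1 and 3.3(2) and Lemma 5.3. By Theorem 4.5 and Propositions 5.2 and 5.4, it suffices to show that the procedure decides whether $\dim_{\mathbb Q}E$ is finite.

If some element of $G$ is not $\Phi$-finite, this dimension is infinite. Otherwise the finite set $T$ generates $E$ as an algebra, since $\Phi$ is a ring automorphism.

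If the loop returns true, the products of fewer than $j$ elements of $T$, including the empty product, span $E$. If $E$ is finite-dimensional, its elements are algebraic over $\mathbb Q$, and so are their eigenvalues. Their traces then lie in $\mathbb Q(x)\cap\overline{\mathbb Q}=\mathbb Q$. So both answers of the loop are correct.

For termination, suppose that all products have trace in $\mathbb Q$. Then $\operatorname{tr}(h^i)\in\mathbb Q$ for all $h\in E$ and all $i$. By Newton's identities, the characteristic polynomial of $h$ has coefficients in $\mathbb Q$, so $h$ is algebraic over $\mathbb Q$. As a ring of matrices over a commutative field, $E$ satisfies a standard polynomial identity. By Theorem 3.4 it is finite-dimensional, and the loop eventually returns true. ∎

### 5.4 Eliminating the Counter

Let $\#$ be a new letter. Define $f^\#(w\#^j)=f(w)$ for $w\in\Sigma^*$ and $j\ge0$, and let $f^\#$ vanish on all other words. An automaton for $f^\#$ is obtained by adding one state to $\mathcal A$. This state is entered on $\#$ with weights $\beta(x)$, loops on $\#$ with weight 1, and has final weight 1.

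**Proposition 5.6.** *The dimension of any P-finite automaton for $(f^\#)^R$ is at least the Hankel rank of $f$. Moreover, $f^\#$ is two-sided if and only if $f$ is rational.*

*Proof.* Suppose that $(f^\#)^R$ has an automaton of dimension $m$. For $|v|\le k$,
$$f(uv)=(f^\#)^R(\#^{k-|v|}v^R\cdot u^R).$$
All the prefixes $\#^{k-|v|}v^R$ have length $k$. By (1), the columns of the Hankel matrix of $f$ with $|v|\le k$ have rank at most $m$. Since $k$ is arbitrary, the whole matrix has rank at most $m$, and $f$ is rational. Conversely, if $f$ is rational then so are $f^\#$ and its reversal. ∎

Combining this with Theorem 5.5 gives:

**Corollary 5.7.** *It is decidable whether a P-finite automaton is equivalent to a $\mathbb Q$-weighted automaton.*

The same reduction shows that the dependence on $m$ in Theorem 4.9 cannot be dropped.

**Corollary 5.8.** *For each $N\ge2$ there is a P-finite automaton with two states and size $O(\log N)$ whose function is two-sided, but whose reversal needs at least $N$ states.*

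*Proof.* One state with loop weight $N-x$ computes $f(a^k)=\prod_{i=1}^k(N-i)$, which is nonzero exactly when $k<N$. The Hankel matrix vanishes outside an $N\times N$ block, and this block is anti-triangular with nonzero antidiagonal. So it has rank $N$. Apply Proposition 5.6. ∎

## A Proof of Proposition 3.3

*Part 1.* Apply Theorem 3.2(1) to $\bigwedge^j\Phi$ for $1\le j\le m$, and let $\delta$ bound the degrees of all the basis vectors obtained. The Plücker vector of an invariant subspace of dimension $j$ spans a line invariant under $\bigwedge^j\Phi$. When scaled to have coprime entries in $\mathbb Q[x]$, it therefore has degree at most $\delta$.

Multiply the reduced echelon basis of the subspace by the Plücker coordinate of its pivot positions. Every nonzero entry of the resulting basis is a Plücker coordinate up to sign, and so has degree at most $\delta$.

*Part 2.* Vectors in $\mathbb F^m$ are dependent over $\mathbb Q$ exactly when they are dependent over $\overline{\mathbb Q}$, so we may extend the constants to $\overline{\mathbb Q}$.

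Suppose that $\Phi\xi=\lambda\xi$ with $\xi\ne0$ and $\lambda$ constant. Then $\lambda\neq0$. By Theorem 3.2(1), we have $\xi=c\,\xi'$ for some $c\in\overline{\mathbb Q}(x)$ and some $\xi'\in H_i$. Hence
$$\lambda=r_i(x)\,c(x+1)/c(x),$$
and letting $x\to\infty$ gives $\lambda=r_i(\infty)$. There are thus finitely many computable candidates for $\lambda$, and Theorem 3.2(2) gives bases of all the eigenspaces. Let $\xi_1,\dots,\xi_t$ be the union of these bases.

We claim that the $\Phi$-finite vectors are exactly the elements of $\sum_j\overline{\mathbb Q}[x]\,\xi_j$. Every such element is $\Phi$-finite, because for each $D$ the vectors $x^i\xi_j$ with $i\le D$ span an invariant $\overline{\mathbb Q}$-space.

Conversely, a $\Phi$-finite vector is a sum of generalised eigenvectors. We show by induction on $i\ge0$ that if $(\Phi-\lambda)^i\xi=0$, with $\lambda\neq0$, then $\xi$ is a polynomial combination of the $\xi_j$ with eigenvalue $\lambda$. The case $i=0$ is trivial. For $i\ge1$, the induction hypothesis gives $(\Phi-\lambda)\xi=\sum c_j\xi_j$, where the sum ranges over those $\xi_j$ and the $c_j$ are polynomials. Choose polynomials $b_j$ with
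$$\lambda\,(b_j(x+1)-b_j(x))=c_j(x).$$
Then $\xi-\sum b_j\xi_j$ lies in the $\lambda$-eigenspace, which proves the claim.

Membership in $\sum_j\overline{\mathbb Q}[x]\,\xi_j$ is decided by clearing denominators and computing a Smith normal form. ∎
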